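# Estimating the spectral density of a Gaussian process observed at times that depend on its path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral estimators for randomly sampled processes are usually justified by assuming that the observation times are independent of the process. We determine what can be estimated when the dependence is arbitrary and only the size of the durations is controlled. A Gaussian process with stationary increments and regularity $H$ is observed on $[0,T]$ with mesh $\delta$, and its spectral density has local smoothness $\beta$. If the durations have a moment of order $s>H+1$, the minimax risk at a fixed frequency is of exact order $(T^{-1}+\delta^{2H})^{\beta/(2\beta+1)}$. Thus a record longer than $\delta^{-2H}$ does not improve the rate. The obstruction is a form of aliasing that already occurs for stopping times. For $s\le H+1$, the exponent $H$ becomes $s-1$, up to a logarithmic factor. For bounded durations we also find the exact rate. It keeps improving logarithmically in $T$, down to the classical aliasing error, and is attained through the Laplace transform of the wavelet coefficients.

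## 1 Introduction

Many signals in physiology, finance and engineering are recorded when an event occurs, and the events are often triggered by the signal itself. The theory of spectral estimation from irregular samples, however, rests on observation times that are independent of the signal.

Heart rate variability is a clear example. To analyse it, Bardet and Bertrand (2010) built a wavelet estimator of the spectral density $f$ of a Gaussian process with stationary increments. They describe the durations between observations by a mesh $\delta$ and a moment of order $s$, and they assume the durations independent of the process. Yet the value recorded at a heartbeat is the time elapsed since the previous beat, so the observation times are the partial sums of the data. This suggests a question: *how well can $f$ be estimated from the moment condition alone?*

Suppose that $f$ decays at least like $|\xi|^{-2H-1}$ and has smoothness $\beta$ near the frequency of interest. We show that the minimax risk for a record of length $T$ is of order

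$$
\Big(\frac1T+\delta^{2\min(H,\,s-1)}\Big)^{\beta/(2\beta+1)} .
$$

This is exact for $s>H+1$, and exact up to a logarithmic factor otherwise. If the durations are bounded by $\delta$, the exact order is

$$
\Big(\frac1T+\frac{\delta^{2H}}{\log(2+T\delta^{2H})}\Big)^{\beta/(2\beta+1)}+\delta^{2H+1}.
$$

The two answers differ greatly for long records. Take $\beta=2$ and $H=1/2$, the regularity of the Ornstein–Uhlenbeck process. As $T\to\infty$, bounded durations leave an error of order $\delta^2$, as a regular grid does. A moment condition leaves an error of order $\delta^{2/5}$, however large $s$ is.

Section 2 sets out the model and discusses earlier work. Section 3 gives the estimators, a central limit theorem (CLT), the aliasing construction and the minimax rates. All proofs are in the Appendix.

## 2 Description of the problem

Let $X=\{X(t),t\in\mathbb R\}$ be a real continuous process with centered stationary Gaussian increments,

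$$
X(t)-X(0)=\int_{\mathbb R}(e^{it\xi}-1)f^{1/2}(\xi)\,d\mathcal W(\xi), \tag{1}
$$

where $\mathcal W$ is a Hermitian Gaussian white noise and $f\ge0$ is even with $\int(1\wedge\xi^2)f<\infty$. The level $X(0)$ is an arbitrary random variable, so stationary processes are included.

Fix $H,\beta,R,\xi_0>0$. We estimate $f(\xi_0)$, and write

$$K=[\xi_0/2,2\xi_0],\qquad \alpha=\frac{\beta}{2\beta+1}.$$

**Assumption F($H,\beta,R$).** *The Hölder norm $\|f\|_{C^\beta(K)}$ is at most $R$. Moreover $f\le\bar f$, where $\bar f(\xi)=R|\xi|^{-3}$ for $|\xi|\le1$ and $\bar f(\xi)=R|\xi|^{-2H-1}$ for $|\xi|>1$.*

The data are the pairs $(t_k,X(t_k))$ for a finite random set of times $t_0<t_1<\cdots$ in $[0,T]$. The joint law of the times and of $X$ is unknown. The times cut $[0,T]$ into intervals, and $\ell(t)$ is the length of the one containing $t$. Let $1<s<\infty$.

**Assumption S($s,\delta$).** $\displaystyle\frac1T\int_0^T E\,\ell(t)^{s-1}\,dt\le\delta^{s-1}$.

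**Assumption B($\delta$).** *Almost surely, $\ell\le\delta$ on $[0,T]$.*

The minimax risk is

$$
\mathcal R_s(T,\delta)=\inf_{\widehat f}\ \sup\ E\,|\widehat f-f(\xi_0)|,
$$

where the supremum runs over all joint laws satisfying F($H,\beta,R$) and S($s,\delta$). The risk $\mathcal R_B(T,\delta)$ is defined likewise under B($\delta$).

Throughout, $c$ and $C$ are positive constants depending only on $H,\beta,R,\xi_0,s$ and on auxiliary functions fixed once. We take $T\ge T_0$ and $\delta\le\delta_0$ for constants of the same kind. No relation between $T$ and $\delta$ is assumed. The Fourier transform is $\widehat g(\xi)=\int e^{-it\xi}g(t)\,dt$.

### Comments on the observation times

1. The integral $\int_0^T\ell^{s-1}$ is the sum of the $s$-th powers of the durations. Bardet and Bertrand consider $n$ durations $\delta_nL_k$ with $\sup_kEL_k^s<\infty$. If these cover $[0,T]$ with $T\asymp n\delta_n$, then S($s,C\delta_n$) holds.
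2. Assumption B($\delta$) implies S($s,\delta$) for every $s$. It is the natural condition for heartbeats.
3. The times may depend on the whole path and on additional randomness. For $s>H+1$ we shall see that restricting them to stopping times does not change the rate.

### Estimation of the spectral density, state of the art

Alias-free random sampling goes back to Shapiro and Silverman (1960) and Masry (1978). Srivastava and Sengupta (2011) showed that a minimal spacing between observations brings aliasing back. For a vanishing mesh, rates were obtained by Srivastava and Sengupta (2010), Bardet and Bertrand (2010), and Kartsioukas, Stoev and Hsing (2023), the last with minimax lower bounds on grids. Geoga and Beckman (2025) give a fast estimator for irregular designs. In all these works the times are deterministic or independent of the process.

Dependent times have been studied for realized volatility (Fukasawa, 2010; Li et al., 2014) and, with a model for the dependence, in geostatistics (Diggle, Menezes and Su, 2010). The closest minimax analysis that we know is that of Ma et al. (2024). They estimate a mean from independent data that are partly missing in an arbitrary way, and they find a logarithmic gain for Gaussian laws. We know of no earlier minimax result for a spectral density under arbitrarily dependent times.

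### Origin of the methods

We take from Bardet and Bertrand the use of wavelets that concentrate at one frequency. Estimating a Gaussian variance from an empirical Laplace transform at a large argument appears in the deconvolution work of Matias (2002). One lower bound uses the sequential coupling of Marton (1996). Another splits off a white component to bound the gaps between zeros, a device from the theory of Gaussian persistence (see Feldheim and Feldheim, 2015).

## 3 Main results

We first define empirical wavelet coefficients whose error is controlled path by path. We then build two estimators from them. The last subsection gives the lower bounds.

### 3.1 Wavelet coefficients and their approximation

Fix an integer $m\ge2H+1$ and real $C^\infty$ functions $\chi,\phi$ supported in $[0,1]$ such that

$$
\int\chi=\int t\chi(t)\,dt=0,\qquad\widehat\chi(\xi_0)=1,\qquad\phi\ge0,\qquad\int\phi^2=\frac1\pi .
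$$

For $\lambda\ge1$ set

$$
\psi_\lambda(t)=\lambda^{-1/2}\phi(t/\lambda)\cos(\xi_0t),\qquad Y=\chi*X,\qquad d=\psi_\lambda*Y .
$$

Thus $d(b)$ is a wavelet coefficient at shift $b$ and frequency $\xi_0$.

In constructing the estimators we replace $T$ by its integer part, which affects only constants. Define $J$ by $4m\delta\le2^{-J}<8m\delta$. For $0\le j\le J$, let $\mathcal D_j$ be the partition of $[0,T)$ into dyadic intervals of length $2^{-j}$.

Call such an interval $I$ *full* if each of its $2m$ equal subintervals contains an observation time. In that case let $P_I$ be the polynomial of degree less than $m$ that interpolates $X$ at the first observation time of each odd-numbered subinterval. Put $\widetilde X(t)=P_I(t)$, where $I$ is the smallest full interval containing $t$, if there is one.

Put $\widetilde Y(t)=\chi*\widetilde X(t)$ if $[t-1,t)$ is covered by full intervals of $\mathcal D_0$, and $\widetilde Y(t)=0$ otherwise. The empirical wavelet coefficients are

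$$
\widetilde d(b)=\psi_\lambda*\widetilde Y(b),\qquad\lambda+1\le b\le T .
$$

We write $\langle\cdot\rangle$ for the average over these shifts, and take $\lambda\le T/4$.

**Proposition 1.** *Assume F($H,\beta,R$).*

*(a) The process $d$ is stationary, centered and Gaussian. Its variance $v_\lambda$ is at most $\bar v:=2\sup|\widehat\chi|^2\bar f<\infty$. Uniformly in $f$,*

$$
v_\lambda=f(\xi_0)+\sum_{2\le i<\beta}c_i(f)\lambda^{-i}+O(\lambda^{-\beta}).
$$

*(b) Under S($s,\delta$), we have $E\langle|\widetilde d-d|\rangle\le C\sqrt\lambda\,\rho$, where*

$$
\rho=\delta^H\ \text{ if }s>H+1,\qquad\rho=\delta^{s-1}\sqrt{\log(1/\delta)}\ \text{ if }s\le H+1 .
$$

### 3.2 Two nonparametric estimators of the spectral density

Part (b) controls only a first moment, so we truncate the sample variance. For $A\ge1$ let $G_A(v)=E(v\zeta^2\wedge A^2)$, where $\zeta$ is standard normal, and define

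$$
\widehat v_\lambda^{\,S}=G_A^{-1}\Big(\langle\widetilde d^{\,2}\wedge A^2\rangle\wedge G_A(\bar v)\Big).
$$

For bounded durations it is better to give the most weight to the largest coefficients, whose relative error is the smallest. For $u\ge1$ define

$$
\widehat v_\lambda^{\,B}=0\vee\Big(\frac2{u^2}\log\big\langle\exp(u\widetilde d)\big\rangle\wedge\bar v\Big).
$$

**Theorem 1.** *Assume F($H,\beta,R$).*

*(a) Under S($s,\delta$),*
$$E|\widehat v_\lambda^{\,S}-v_\lambda|\le C\sqrt\lambda\,(T^{-1/2}+A\rho).$$

*(b) There is a constant $C_1$ such that, under B($\delta$) and if $\sqrt\lambda\,\delta^H\le u$,*

$$
E|\widehat v_\lambda^{\,B}-v_\lambda|\le C\sqrt\lambda\Big(\frac{e^{C_1u^2}}{\sqrt T}+\frac{\delta^H}u\Big)+C\delta^{2H+1}.
$$

For $\beta\le2$ we estimate $f(\xi_0)$ by $\widehat v_\lambda$ itself. For larger $\beta$ we use

$$
\widehat f=\sum_{j=1}^{\lceil\beta\rceil}w_j\,\widehat v_{j\lambda},\qquad\text{with }\sum_jw_j=1\text{ and }\sum_jw_jj^{-i}=0\text{ for }2\le i<\beta. \tag{2}
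$$

With a growing truncation level, the first estimator has the same limit law as the sample variance $\langle d^2\rangle$ of a continuous record.

**Proposition 2.** *Fix $f$ satisfying F($H,\beta,R$) with $f(\xi_0)>0$, and assume S($s,\delta$). Let $T\to\infty$ and $A\to\infty$ with $A^2T\rho^2\to0$, $\lambda/T\to0$ and $T/\lambda^{2(\beta\wedge2)+1}\to0$. Then*

$$
\sqrt{T/\lambda}\,\big(\widehat v_\lambda^{\,S}-f(\xi_0)\big)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\ \frac\pi2f(\xi_0)^2\int|\widehat\phi|^4\Big).
$$

For $s>H+1$, a suitable $A$ exists as soon as $T\delta^{2H}\to0$.

### 3.3 Aliasing and minimax rates

Call $f_0$ a *reference density* if it satisfies F($H,\beta,R/2$) and $f_0(\xi)\ge c_0(1+|\xi|)^{-2H-1}$ for some $c_0>0$. A small multiple of $(1+\xi^2)^{-H-1/2}$ is one. For large $R$, so are the densities of fractional Brownian motion with index $H$ and, when $H=1/2$, of the Ornstein–Uhlenbeck process. Constants may now depend on $c_0$.

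**Theorem 2 (aliasing by stopping times).** *Let $X_0$ have a reference density $f_0$, and let $1<s<\infty$. There is a smooth kernel $\nu$, with integral zero and compact support in $[0,\infty)$, such that $X_1=X_0+\nu*X_0$ has the following properties.*

*(a) Its spectral density $f_1$ satisfies F($H,\beta,R$), and $f_1(\xi_0)-f_0(\xi_0)\ge c\,\delta^{2H\alpha}$.*

*(b) The processes $X_0$ and $X_1$ generate the same completed filtration.*

*(c) There are stopping times $0\le t_0<t_1<\cdots$ with $t_{k+1}-t_k\ge c\delta$, satisfying S($s,\delta$) for every $T$, such that almost surely*
$$X_0(t_k)=X_1(t_k)\quad\text{for all }k.$$

The exponent has a simple explanation. A spectral bump of height $\eta$ and width $\eta^{1/\beta}$ can be created by moving the path by only about $\eta^{1+1/(2\beta)}$. If this is smaller than the oscillation $\delta^H$ at the scale of the mesh, the two paths can be made to cross at spacings of order $\delta$. One then observes them at the crossings.

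**Theorem 3 (minimax rates).**

*(a) If $s>H+1$, then*
$$\mathcal R_s(T,\delta)\asymp\big(T^{-1}+\delta^{2H}\big)^\alpha .$$
*This remains true if only stopping times of the filtration of $X$ are allowed.*

*(b) If $1<s\le H+1$, then*
$$c\big(T^{-1}+\delta^{2(s-1)}\big)^\alpha\le\mathcal R_s(T,\delta)\le C\big(T^{-1}+\delta^{2(s-1)}\log(1/\delta)\big)^\alpha .$$

*(c) For bounded durations,*
$$\mathcal R_B(T,\delta)\asymp\Big(\frac1T+\frac{\delta^{2H}}{\log(2+T\delta^{2H})}\Big)^\alpha+\delta^{2H+1}.$$
*This remains true if all $t_{k+1}-t_k$ are required to lie in $[\delta/3,\delta]$.*

*(d) Under B($\delta$) with stopping times only, the minimax risk is at least $c\big(\delta^{2H}/\log^{2H+1}(T/\delta)\big)^\alpha$.*

*The upper bounds are attained by the estimators (2).*

**Corollary 1.** *Assume bounded durations or $s>H+1$. The minimax risk is $O(T^{-\alpha})$ if and only if $T\delta^{2H}=O(1)$. If $T=n\delta$, the smallest risk over $\delta$ is of order*

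$$
n^{-\frac{2H}{2H+1}\cdot\frac{\beta}{2\beta+1}},
$$

*and it is reached at $\delta\asymp n^{-1/(2H+1)}$.*

For independent times with all moments, the CLT of Bardet and Bertrand requires $T\delta^{1+(H\wedge1)}\to0$. Table 1 compares the resulting rates. For $H<1$, no estimator attains their rate uniformly once independence is dropped, even with durations bounded above and below. For $H>1$, the estimators (2) are faster than their rate and do not need independence.

| | General $H$ | $H=\frac14$ | $H=\frac12$ | $H=1$ | $H=2$ |
|---|---|---|---|---|---|
| Bardet and Bertrand, independent times (supremum) | $\frac25\cdot\frac{1+(H\wedge1)}{2+(H\wedge1)}$ | $2/9$ | $6/25$ | $4/15$ | $4/15$ |
| Minimax, arbitrary times | $\frac25\cdot\frac{2H}{2H+1}$ | $2/15$ | $1/5$ | $4/15$ | $8/25$ |

*Table 1. Exponent $r$ in the rate $n^{-r}$, for $\beta=2$ and bounded durations.*

## Conclusion

Without independence, the moment $s$ and the regularity $H$ enter the polynomial rate only through $\min(H,s-1)$. For $s>H+1$ the useful length of a record is $\delta^{-2H}$. A deterministic bound on the durations removes this limit, but the gain is only logarithmic. These are worst-case statements, and a known sampling mechanism may allow faster rates.

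Three questions remain open. The bounds for $s\le H+1$ differ by a logarithmic factor. The schemes that prove the lower bounds in Theorem 3(b) and (c) look ahead in time, and we do not know the exact rates for stopping times in those two cases. Finally, the tuning of our estimators uses the parameters of the model, and we have not studied adaptation.

## Appendix

### Useful lemmas and proof of Proposition 1

The Cameron–Martin space $\mathcal H$ of (1) consists of the functions

$$h(t)=\int(e^{it\xi}-1)f^{1/2}(\xi)\varphi(\xi)\,d\xi,$$

with $\varphi\in L^2$ Hermitian. The norm $\|h\|_{\mathcal H}$ is the least possible $\|\varphi\|_{L^2}$. All path functionals used for the upper bounds are unchanged when a constant is added to the path. For an interval $I$ define the seminorm

$$
\mathcal E_I(x)=\inf_{\deg P<m}\ \sup_I|x-P| .
$$

In a full interval the interpolation nodes are at least $|I|/(2m)$ apart, so the Lagrange basis is bounded by a constant. Hence, whatever the observation times,

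$$
\sup_I|X-P_I|\le C\,\mathcal E_I(X)\qquad\text{for every full }I. \tag{3}
$$

**Lemma 1.** *Let $l=2^{-j}$, $q\ge2$ and $h\in\mathcal H$. Then*

$$
\big(E\,\mathcal E_I(X)^q\big)^{1/q}\le C\sqrt q\,l^H\quad(I\in\mathcal D_j),\qquad\sum_{I\in\mathcal D_j}l\,\mathcal E_I(h)^2\le C\,l^{2H+1}\|h\|_{\mathcal H}^2 .
$$

*Proof.* Let $x$ be $X$ or $h$. Up to a constant, $x=\sum_{i\ge0}x_i$, where $x_0$ is the part of the spectral integral over $|\xi|\le1/l$. For $i\ge1$, $x_i$ is the part over $2^{i-1}/l<|\xi|\le2^i/l$, with $e^{it\xi}$ in place of $e^{it\xi}-1$. For each $i$, cut $I$ into $2^i$ intervals $I'$ of length $l_i=2^{-i}l$. Taylor's formula for $x_0$ and the elementary Sobolev bound for the other terms give

$$
\mathcal E_I(x)\le l^{m-1}\int_I|x_0^{(m)}|+\sum_{i\ge1}\max_{I'}\int_{I'}\big(l_i^{-1}|x_i|+|x_i'|\big). \tag{4}
$$

Take $x=X$. Since $f\le\bar f$, the Gaussian variables $x_0^{(m)}(t)$, $x_i(t)$ and $x_i'(t)$ have standard deviations at most $Cl^{H-m}$, $Cl_i^H$ and $Cl_i^{H-1}$. The first term of (4) therefore has $L^q$ norm at most $C\sqrt q\,l^H$. The $i$-th maximum has $L^{q+i}$ norm at most $C2^{i/(q+i)}\sqrt{q+i}\,l_i^H$. Summing over $i$ proves the first bound, and also the uniform convergence of the series.

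Take $x=h$ with $\|h\|_{\mathcal H}=1$. By Plancherel's formula, the squared $L^2(\mathbb R)$ norms of $x_0^{(m)}$, $x_i$ and $x_i'$ are at most $Cl^{2H+1-2m}$, $Cl_i^{2H+1}$ and $Cl_i^{2H-1}$. Square each term of (4), multiply by $l$ and sum over $I$, using Cauchy–Schwarz and bounding each maximum by a sum. The first term contributes at most $Cl^{2H+1}$ and the $i$-th at most $Cl\,l_i^{2H}$. Minkowski's inequality concludes. ∎

We use three standard facts (Bogachev, 1998).

- **Poincaré inequality.** $\operatorname{Var}F(X)\le E\|\nabla_{\mathcal H}F(X)\|_{\mathcal H}^2$.
- **Concentration.** If $F$ is $L$-Lipschitz along $\mathcal H$, then $Ee^{u(F-EF)}\le e^{u^2L^2/2}$.
- **Cameron–Martin formula.** If $\zeta$ is a linear functional of the increments and $h(t)=E[\zeta(X(t)-X(0))]$, then $E[e^{u\zeta}F(X)]=e^{u^2E\zeta^2/2}EF(X+uh)$.

**Lemma 2.** *Let $N_b$, $\lambda+1\le b\le T$, be uniformly Lipschitz functionals on $C[0,T]$. Suppose that for $h\in\mathcal H$,*

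$$|N_b(x+h)-N_b(x)|\le n_b(h),\qquad\int n_b(h)^2\,db\le C\lambda\|h\|_{\mathcal H}^2,$$

*where the $n_b$ are seminorms. Let $G$ be continuous and piecewise $C^1$, with $G'$ of at most exponential growth. Then*

$$
\operatorname{Var}\big\langle G(N_\cdot(X))\big\rangle\le C\,\frac\lambda T\,\sup_bE\,G'(N_b(X))^2 ,
$$

*where at a corner $|G'|$ means the larger one-sided slope.*

*Proof.* By Cauchy–Schwarz, the derivative of the average in a unit direction $h$ is at most

$$\langle G'(N)^2\rangle^{1/2}\langle n(h)^2\rangle^{1/2}\le C\sqrt{\lambda/T}\,\langle G'(N)^2\rangle^{1/2}.$$

Apply the Poincaré inequality. ∎

**Proof of Proposition 1.** (a) The process $Y$ is stationary with spectral density $g=|\widehat\chi|^2f$. The function $\widehat\chi$ is $O(\xi^2)$ at zero and decays rapidly. So $\sup g$, $\int g$ and $\|g\|_{C^\beta(K)}$ are at most $C$. Also $g(\xi_0)=f(\xi_0)$. The process $d$ has spectral density $|\widehat\psi_\lambda|^2g$, where

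$$
\widehat\psi_\lambda(\xi)=\frac{\sqrt\lambda}2\Big[\widehat\phi(\lambda(\xi-\xi_0))+\widehat\phi(\lambda(\xi+\xi_0))\Big],\qquad\int|\widehat\psi_\lambda|^2\le2 . \tag{5}
$$

This gives $v_\lambda\le\bar v$. By the rapid decay of $\widehat\phi$,

$$v_\lambda=\frac12\int|\widehat\phi(x)|^2g(\xi_0+x/\lambda)\,dx+O(\lambda^{-\beta}).$$

The expansion follows from Taylor's formula, because $|\widehat\phi|^2/2$ is an even, rapidly decaying probability density.

(b) Let $p_j$ be the expected proportion of intervals of $\mathcal D_j$ that are not full. In such an interval, $\ell\ge2^{-j}/(2m)$ on a fraction at least $1/(2m)$ of the points. Hence

$$
\sum_{j=0}^J2^{-j(s-1)}p_j\le\frac{2m}T\int_0^TE\sum_j2^{-j(s-1)}\mathbf 1_{\{2^{-j}\le2m\ell(t)\}}\,dt\le C\delta^{s-1}. \tag{6}
$$

Let $I_j(t)$ be the interval of $\mathcal D_j$ containing $t$. If $I_0(t)$ is full, (3) gives

$$
|\widetilde X(t)-X(t)|\le C\,\mathcal E_{I_J(t)}(X)+C\sum_{j=1}^J\mathcal E_{I_{j-1}(t)}(X)\,\mathbf 1_{\{I_j(t)\text{ is not full}\}} .
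$$

The difference $\widetilde Y-Y$ equals $\chi*(\widetilde X-X)$, except on a set of times of expected measure at most $2p_0T$, where it equals $-Y$. Apply Hölder's inequality on the product of $[0,T]$ and the probability space. By Lemma 1, for every $q\ge2$,

$$
\frac1T\int_1^TE|\widetilde Y-Y|\le C\delta^H+C\sqrt q\,\sum_{j=0}^J2^{-jH}p_j^{1-1/q}. \tag{7}
$$

If $s-1>H$, fix $q$ with $(s-1)(1-1/q)>H$. By (6), $p_j\le C(2^j\delta)^{s-1}$, so the sum in (7) is at most $C\delta^H$.

If $s-1\le H$, take $q=\log(1/\delta)$. Then $p_j^{1-1/q}\le e^{s-1}(p_j+\delta^{s-1})$, so by (6) the sum is at most $C\delta^{s-1}$.

In both cases (7) is at most $C\rho$. The result follows from $\|\psi_\lambda\|_{L^1}\le\sqrt\lambda$. ∎

### Proof of Theorem 1

By (5) and Plancherel's formula,

$$\int(\psi_\lambda*\chi*h)^2\le2\pi\sup\big(|\widehat\psi_\lambda|^2g\big)\,\|h\|_{\mathcal H}^2\le C\lambda\|h\|_{\mathcal H}^2.$$

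So Lemma 2 applies to $N_b=d(b)$.

(a) The map $x\mapsto x^2\wedge A^2$ is $2A$-Lipschitz. Proposition 1 therefore gives

$$
E\big|\langle\widetilde d^{\,2}\wedge A^2\rangle-\langle d^2\wedge A^2\rangle\big|\le CA\sqrt\lambda\,\rho. \tag{8}
$$

The average $\langle d^2\wedge A^2\rangle$ has mean $G_A(v_\lambda)$ and, by Lemma 2, variance at most $C\lambda/T$. Finally, $G_A'(v)=E[\zeta^2\mathbf 1_{\{v\zeta^2<A^2\}}]\ge c$ on $[0,\bar v]$. This proves (a).

(b) Under B($\delta$) all the dyadic intervals are full. Put $\omega_x(t)=\mathcal E_{I_J(t)}(x)$ on $[0,T)$. By (3),

$$
|\widetilde d(b)-d(b)|\le\Omega_b(X),\qquad\text{where }\Omega_b(x)=C\,\big(|\psi_\lambda|*|\chi|*\omega_x\big)(b).
$$

Each $\Omega_b$ is a seminorm. The kernel $|\psi_\lambda|*|\chi|$ has $L^1$ norm at most $C\sqrt\lambda$ and $L^2$ norm at most $C$. For $\|h\|_{\mathcal H}\le1$, Lemma 1 thus yields

$$
E\,\Omega_b(X)\le C\sqrt\lambda\,\delta^H,\qquad\Omega_b(h)^2\le C\delta^{2H+1},\qquad\int\Omega_b(h)^2\,db\le C\lambda. \tag{9}
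$$

A better bound holds for $h_b(t)=E[d(b)(X(t)-X(0))]$. Indeed,

$$\|h_b^{(m)}\|_{L^2}^2=2\pi\int\xi^{2m}f^2|\widehat\chi|^2|\widehat\psi_\lambda|^2\le C.$$

Taylor's formula then gives $\|\omega_{h_b}\|_{L^2}\le C\delta^m$. Hence $\Omega_b(h_b)\le C\delta^m\le C\delta^{2H+1}$.

By the Cameron–Martin formula,

$$
E\exp\big(u(d(b)\pm\Omega_b(X))\big)=e^{u^2v_\lambda/2}\,E\exp\big(\pm u\,\Omega_b(X+uh_b)\big).
$$

Here $0\le\Omega_b(X+uh_b)\le\Omega_b(X)+Cu\delta^{2H+1}$. Use concentration and (9) for the plus sign, and Jensen's inequality for the minus sign. This gives

$$
\Big|\log E\exp\big(u(d(b)\pm\Omega_b(X))\big)-\frac{u^2v_\lambda}2\Big|\le C\big(u\sqrt\lambda\,\delta^H+u^2\delta^{2H+1}\big). \tag{10}
$$

Let $M_\pm=\langle\exp(u(d\pm\Omega(X)))\rangle$. These variables do not involve the observation times, and

$$M_-\le\langle\exp(u\widetilde d)\rangle\le M_+.$$

Since (10) is uniform in $b$, it also holds for $\log EM_\pm$. As $\sqrt\lambda\,\delta^H\le u$, the expectations in (10), taken at $u$ and at $2u$, lie between $e^{-Cu^2}$ and $e^{Cu^2}$. By (9), Lemma 2 applies to $N_b=d(b)\pm\Omega_b$. It gives

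$$
E\,|M_\pm/EM_\pm-1|\le Ce^{C_1u^2}\sqrt{\lambda/T}.
$$

Both $\widehat v_\lambda^{\,B}$ and $v_\lambda$ lie in $[0,\bar v]$, so

$$
|\widehat v_\lambda^{\,B}-v_\lambda|\le C\Big(\frac{\sqrt\lambda\,\delta^H}u+\delta^{2H+1}\Big)+C\sum_\pm1\wedge\big|\log(M_\pm/EM_\pm)\big| .
$$

The inequality $1\wedge|\log x|\le2|x-1|$ completes the proof. ∎

### Proof of Proposition 2

By Lemma 2, the variance of $\langle(d^2-A^2)_+\rangle$ is $o(\lambda/T)$. Together with (8), this gives

$$
\langle\widetilde d^{\,2}\wedge A^2\rangle-G_A(v_\lambda)=\langle d^2\rangle-v_\lambda+o_P\big(\sqrt{\lambda/T}\big).
$$

Moreover $G_A'\to1$ uniformly on $[0,\bar v]$, $f(\xi_0)\le\bar v/2$, and $v_\lambda-f(\xi_0)=o(\sqrt{\lambda/T})$. It therefore suffices to prove the CLT for $\langle d^2\rangle-v_\lambda$.

Let $r$ be the covariance function of $d$, and let $r_*(x)=f(\xi_0)\int e^{ix\xi}|\widehat\psi_\lambda(\xi)|^2d\xi$. The function $r_*$ vanishes outside $[-\lambda,\lambda]$. By (5) and the continuity of $g$ at $\xi_0$,

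$$\|r-r_*\|_{L^2}^2=o(\lambda),\qquad\|r_*\|_{L^2}^2\sim\frac\pi4\lambda f(\xi_0)^2\int|\widehat\phi|^4.$$

With $T'=T-\lambda-1$, it follows that

$$
\operatorname{Var}\langle d^2\rangle=\frac2{T'}\int\Big(1-\frac{|x|}{T'}\Big)_+r(x)^2\,dx\sim\frac\lambda T\cdot\frac\pi2f(\xi_0)^2\int|\widehat\phi|^4 .
$$

The Karhunen–Loève expansion writes $\langle d^2\rangle$ as $\sum_i\mu_i\zeta_i^2$, with independent standard normal $\zeta_i$ and

$$\max_i\mu_i\le\frac{2\pi}{T'}\sup|\widehat\psi_\lambda|^2g\le C\lambda/T.$$

This is negligible compared with the standard deviation, so Lyapunov's CLT applies. ∎

### Proof of Theorem 2

**A narrow-band kernel.** Let $c_1\in(0,1]$ be a small constant. For small $\sigma>0$, define $\lambda$ by $\sigma\lambda^{\beta+1/2}=c_1$, and put $\kappa=\sigma\psi_\lambda$. This kernel is supported in $[0,\lambda]$, and $\sigma\sqrt\lambda\asymp\sigma^{2\alpha}$. By (5),

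$$
\|\kappa\|_{L^2}\le\sigma,\qquad\|\kappa\|_{L^1}\le\sigma^{2\alpha},\qquad\|\widehat\kappa\|_{C^\beta(K)}\le Cc_1,\qquad\operatorname{Re}\widehat\kappa(\xi_0)\ge c\,\sigma^{2\alpha}, \tag{11}
$$

where $C$ does not depend on $c_1$.

**The filter.** Take $\sigma=\eta\tau^H$, where $\eta\le1$ and the small step $\tau$ are chosen below. With $\epsilon=1/(6\|\phi^{(m)}\|_{L^1})$, set

$$
\nu=\kappa*\chi+\epsilon\,\tau^{-1}\phi^{(m)}(\cdot/\tau),\qquad\text{so that}\qquad\widehat\nu(\xi)=\widehat\kappa(\xi)\widehat\chi(\xi)+\epsilon(i\tau\xi)^m\widehat\phi(\tau\xi).
$$

For small $\tau$ we have $\|\nu\|_{L^1}\le1/3$. Hence $f_1=|1+\widehat\nu|^2f_0\le2f_0$. For small $c_1$ and $\tau$, we also have $\|f_1-f_0\|_{C^\beta(K)}\le C(c_1+\tau^m)\le R/2$. So $f_1$ satisfies F($H,\beta,R$), and

$$
f_1(\xi_0)-f_0(\xi_0)\ge2f_0(\xi_0)\operatorname{Re}\widehat\nu(\xi_0)\ge c\,\sigma^{2\alpha}-C\tau^m. \tag{12}
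$$

The process $D=X_1-X_0=\nu*X_0$ is stationary, continuous and adapted to the filtration of $X_0$. Conversely,

$$
X_0=\sum_{j<n}(-\nu)^{*j}*X_1-(-\nu)^{*(n-1)}*D .
$$

At each time, the last term has $L^2$ norm at most $3^{1-n}(ED(0)^2)^{1/2}$. So $X_0$ is adapted to the filtration of $X_1$, which proves (b).

**The zeros of $D$.** Write $D=U+Z$ according to the two terms of $\nu$. By (11), $EU(t)^2\le C\eta^2\tau^{2H}$. The sequence $Z_j=Z(t+3j\tau)$ has spectral density

$$
\frac{\epsilon^2}{3\tau}\sum_{k\in\mathbb Z}x_k^{2m}|\widehat\phi(x_k)|^2f_0(x_k/\tau),\qquad x_k=\frac{\theta+2k\pi}3,\quad|\theta|\le\pi .
$$

This is at most $C\tau^{2H}$, since $f_0\le\bar f$ and $x^{2m}|\widehat\phi(x)|^2\le C(1\wedge x^{2m})$. The term $k=1$ alone is at least $c\tau^{2H}$. Indeed $x_1\in[\pi/3,\pi]$, and on that interval $|\widehat\phi(x)|\ge\int\phi(t)\cos(x(t-\frac12))\,dt>0$.

Consequently, for some $z\asymp\tau^H$, the vector $(Z_j/z)_{1\le j\le N}$ has the law of $\zeta+\zeta'$. Here $\zeta$ is standard normal in $\mathbb R^N$, and $\zeta'$ is an independent centered Gaussian vector with covariance at most $C$ times the identity. By the chi-square bound, $\sum_j\zeta_j'^2\le CN$ outside an event of probability $e^{-N}$. In that case at least half of the $|\zeta_j'|$ are bounded by a constant. With $\Phi$ the standard normal distribution function, we get for $y\ge0$

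$$
P\big(\max_{j\le N}Z_j\le zy\big)\le e^{-N}+\Phi(y+C)^{N/2}.
$$

If $D<0$ on $[t,t+3N\tau]$, then either this event occurs or $|U(t+3j\tau)|>zy$ for some $j\le N$. By symmetry,

$$
P\big(D\text{ has no zero in }[t,t+3N\tau]\big)\le4Ne^{-cy^2/\eta^2}+2e^{-N}+2\Phi(y+C)^{N/2}. \tag{13}
$$

The constants do not depend on $t,\eta,\tau,N,y$.

Take $y=\sqrt{\log N}$, so that $1-\Phi(y+C)\ge cN^{-2/3}$. If $\eta$ is a small enough constant, then (13) is at most $CN^{-s}$ for all $N\ge1$.

**The times.** Let $t_0$ be the first zero of $D$ in $[0,\infty)$, and $t_{k+1}$ its first zero in $[t_k+\tau,\infty)$. These are finite stopping times at which $X_0=X_1$.

Suppose an interval of length $x\tau$ in $[0,\infty)$ contains no $t_k$. Then it contains no zero of $D$ beyond its initial segment of length $\tau$. Applying this on each side of $t$ gives $P(\ell(t)>2x\tau)\le Cx^{-s}$ for $x\ge1$. Hence $E\ell(t)^{s-1}\le C\tau^{s-1}$.

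Choosing $\tau=c\delta$ with $c$ small proves (c). Then (12) proves (a). ∎

### Proofs of Theorem 3 and Corollary 1

**Upper bounds.** For (a) and (b), use $\widehat v^{\,S}$ with $A=1$, and put $\varepsilon^2=T^{-1}+\rho^2$. For (c), put $x=T\delta^{2H}$ and use $\widehat v^{\,B}$, with

$$
u^2=1\vee\frac{\log x}{4C_1},\qquad\varepsilon^2=\frac1T\Big(1+\frac x{\log(2+x)}\Big).
$$

Then $\delta^H/u\le C\varepsilon$ and $e^{2C_1u^2}/T\le C(1+\sqrt x)/T\le C\varepsilon^2$.

In all cases take $\lambda=\varepsilon^{-2/(2\beta+1)}$, so that $\sqrt\lambda\,\varepsilon=\lambda^{-\beta}=\varepsilon^{2\alpha}$. For $T\ge T_0$ and $\delta\le\delta_0$, the conditions of Theorem 1 hold at each $j\lambda$ in (2). That theorem and Proposition 1(a) give the upper bounds.

**Lower bounds.** Fix a reference density $f_0$. We use the two-point bound (Tsybakov, 2009, Chapter 2). If two admissible models give data laws at total variation distance at most $1/2$, then the minimax risk is at least $|f_1(\xi_0)-f_0(\xi_0)|/4$. It suffices to obtain each term of a rate separately.

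**Step 1: stopping times.** Theorem 2 gives the term $\delta^{2H\alpha}$ in (a).

For (d), use the same construction with

$$N=\lceil C\log(T/\delta)\rceil,\qquad\eta=N^{-1/2},\qquad\tau=\frac\delta{7N},\qquad y=1.$$

The right side of (13) is at most $Ce^{-cN}$. This is at most $\delta/(6T)$ if the constant in $N$ is large. Cover $[0,T+\delta]$ by at most $3T/\delta$ consecutive intervals of length $3N\tau$. With probability at least $1/2$ each of them contains a zero of $D$, and then all durations are at most $\tau+6N\tau\le\delta$.

Now force an observation whenever a time $\delta$ has passed without one. The resulting stopping times satisfy B($\delta$), and the two data sets coincide with probability at least $1/2$. Since $\sigma^2\asymp\delta^{2H}/N^{2H+1}$ and $\tau^m\le\delta\sigma$, (12) proves (d).

**Step 2: writing the perturbation as a drift.** Let $\gamma=c\chi$, with $c$ so small that $f_\gamma:=|\widehat\gamma|^2/(2\pi)\le f_0/2$. Let $W$ be a two-sided real Brownian motion. With $\kappa$ as in (11), put

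$$a(t)=\int\kappa(t-x)\,dW(x).$$

This process is adapted, centered and Gaussian, with variance at most $\sigma^2$. For any adapted process $a'$, write $dW^{a'}=dW+a'\,dt$.

The processes $\gamma*dW$ and $\gamma*dW^a$ have spectral densities $f_\gamma$ and $|1+\widehat\kappa|^2f_\gamma$. Adding an independent Gaussian process of density $f_0-f_\gamma$ produces the densities $f_0$ and

$$
f_1=f_0+\big(|1+\widehat\kappa|^2-1\big)f_\gamma. \tag{14}
$$

By (11), $f_1$ satisfies F($H,\beta,R$) for small $c_1$ and $\sigma$, and $f_1(\xi_0)-f_0(\xi_0)\ge c\,\sigma^{2\alpha}$.

On an interval $I$, the law of the increments of $W^{a'}$ has relative entropy at most $\frac12E\int_Ia'^2$ with respect to Wiener measure. This is a consequence of Girsanov's theorem; see Lehec (2013). By Pinsker's inequality, the total variation distance between these two laws is at most

$$
\frac12\Big(E\int_Ia'(t)^2\,dt\Big)^{1/2}. \tag{15}
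$$

The same holds conditionally on the past at the left end of $I$.

Take $a'=a$, $I=[-1,T]$ and $\sigma^2=1/(2T)$. The laws of the two complete paths on $[0,T]$ are then within distance $1/2$. This gives the term $T^{-\alpha}$ in (a), (b) and (c), already for a regular grid.

**Step 3: bounded durations.** We need two paths that cross in every short interval with certainty. Let $\tau=\delta/3$ and $z=c\tau^H$. Let $Z$ be a stationary Gaussian process with covariance $z^2r_0(t/\tau)$, where

$$r_0(t)=\pi\int\phi(x)\phi(x+t)\,dx.$$

Its spectral density is $f_Z(\xi)=\frac12z^2\tau|\widehat\phi(\tau\xi)|^2$, which is at most $f_0/2$ if $c$ is small. Since $r_0(0)=1$ and $r_0$ vanishes outside $(-1,1)$, the variables

$$
\zeta_j=\frac{Z(2j\tau)-Z((2j+1)\tau)}{z\sqrt2},\qquad j\in\mathbb Z,
$$

are independent and standard normal. Put $h_j(t)=E[Z(t)\zeta_j]$. The sum $\sum_j\zeta_jh_j$ is locally finite, and $Z-\sum_j\zeta_jh_j$ is independent of $(\zeta_j)$.

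The map $\Theta(x)=\Phi^{-1}\big((\Phi(x)+\frac12)\bmod1\big)$, defined for $x\ne0$, preserves the standard normal law. It satisfies $|\Theta(x)-x|\ge1$, because $\Phi'\le1/2$. Therefore

$$
Z'=Z+\sum_j\big(\Theta(\zeta_j)-\zeta_j\big)h_j
$$

has the same law as $Z$. At the two ends of $[2j\tau,(2j+1)\tau]$, the difference $Z'-Z$ takes the opposite values $\pm(\Theta(\zeta_j)-\zeta_j)z/\sqrt2$. Their modulus is at least $z/\sqrt2$.

Let $L=z/(2\|\gamma\|_{L^1})\asymp\delta^H$, and let $\bar a$ be $a$ clipped to $[-L,L]$. Let $V$ be Gaussian with spectral density $f_0-f_\gamma-f_Z$, and take $W,Z,V$ independent. Define

$$
\begin{aligned}
X_0&=\gamma*dW+Z+V,\\
X_1&=\gamma*dW^a+Z'+V,\\
X_*&=\gamma*dW^{a-\bar a}+Z+V .
\end{aligned}
$$

The processes $X_0$ and $X_1$ are Gaussian with densities $f_0$ and (14). The process $X_*$ is auxiliary.

We have $X_1-X_*=\gamma*\bar a+Z'-Z$ and $|\gamma*\bar a|\le z/2$. So this difference changes sign in every interval $[2j\tau,(2j+1)\tau]$. Observe $X_1$ at the first zero in each of these intervals. The durations lie in $[\delta/3,\delta]$, and the data are equal to those of $X_*$ at the same times.

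Let $Q(x,\cdot)$ be the conditional law of these times given $X_*|_{[0,T]}=x$. Choose a version that, for every $x$, puts one time in each of the intervals above. Observe $X_0$ at times drawn from $Q(X_0|_{[0,T]},\cdot)$. The two data laws are then the images of the laws of $X_0|_{[0,T]}$ and $X_*|_{[0,T]}$ under one Markov kernel.

A standard normal variable satisfies $E(|\zeta|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$. By (15) with $a'=a-\bar a$, the distance between the data laws is therefore at most

$$\frac12\Big((T+1)\,\sigma^2e^{-L^2/(2\sigma^2)}\Big)^{1/2}.$$

This is at most $1/2$ for

$$
\sigma^2=\frac{L^2}{2\log(e+TL^2)}\asymp\frac{\delta^{2H}}{\log(2+T\delta^{2H})},
$$

which gives the logarithmic term in (c).

The last term in (c) is classical aliasing. Take $t_k=k\delta$ and $X(0)=0$. Let $\vartheta\ge0$ be smooth and supported in $K$, with $\vartheta(\xi_0)=1$, and set

$$
f_1(\xi)=f_0(\xi)+c\,\delta^{2H+1}\big[\vartheta(|\xi|)-\vartheta(|\xi|-2\pi/\delta)\big].
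$$

For small $c$ this is nonnegative and satisfies F($H,\beta,R$). By periodicity, $\int|e^{ik\delta\xi}-1|^2(f_1-f_0)(\xi)\,d\xi=0$ for every integer $k$. So the two data laws are equal, and (c) is proved.

**Step 4: long gaps.** We couple $W^a$ with a Brownian motion $W'$, one block $[i,i+1]$ at a time. Attach an independent uniform variable to each block. Let $\mathcal G_i$ be generated by the increments of $W$ before time $i$ and by the uniform variables of the earlier blocks.

Given $\mathcal G_i$, the law of the increments of $W^a$ on block $i$ depends only on the increments of $W$ on $[i-\lambda,i]$. Use the uniform variable to couple this law maximally with Wiener measure, and take the second coordinate as the increments of $W'$ on the block. These increments are $\mathcal G_{i+1}$-measurable and independent of $\mathcal G_i$. Hence $W'$ is a Brownian motion.

Let $p_i$ be the conditional probability, given $\mathcal G_i$, of a mismatch on block $i$. The conditional form of (15) and Jensen's inequality give

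$$
(Ep_i^q)^{1/q}\le C_q\,\sigma\qquad\text{for every }q\ge2. \tag{16}
$$

Put $X_0=\gamma*dW'+V$ and $X_1=\gamma*dW^a+V$, where now $V$ is an independent Gaussian process of density $f_0-f_\gamma$. Their densities are $f_0$ and (14).

Call $[i,i+1]$ *good* if there is no mismatch on blocks $i-1$ and $i$, and *bad* otherwise. On a good interval $X_0=X_1$. Observe both processes at the multiples of $\tau$ that lie in good intervals, where $1/\tau$ is an integer and $\tau^{s-1}\le\delta^{s-1}/2$. The two data sets are identical. It remains to check S($s,\delta$).

By (16), a given interval is bad with probability at most $C\sigma$. Let $Q_r$ be the probability that $2r$ given consecutive intervals are all bad. We claim that

$$
Q_r\le C\sigma r^{-s}\qquad\text{for all }r\ge1. \tag{17}
$$

Let $r_1=\lceil8s+2\rceil$. There are three cases.

- For $r<r_1$, the claim follows from $Q_r\le C\sigma$.
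- For $r_1\le r\le\sigma^{-4}$, there is a mismatch in each of $r_1$ given disjoint pairs of blocks. By (16) with $q=r_1$, the probability that $p_i>\sqrt\sigma$ for one of these blocks is at most $C\sigma^{r_1/2}$. By successive conditioning, the rest of the event has probability at most $(2\sqrt\sigma)^{r_1}$. Hence $Q_r\le C\sigma^{4s+1}\le C\sigma r^{-s}$.
- For $r>\sigma^{-4}$, we have $\lambda\le\sigma^{-2}\le\sqrt r$. Intervals whose indices are spaced by more than $\lambda+2$ are bad independently of one another. At least $\sqrt r$ such intervals can be selected, so $Q_r\le(C\sigma)^{\sqrt r}\le C\sigma r^{-s}$ for small $\sigma$.

On a good interval $\ell\le\tau$. On a bad interval, $\ell$ is at most the length of the run of bad intervals containing it. That length is at least $4r$ with probability at most $C\sigma r^{-s}$, by (17) applied on each side. Therefore

$$E\ell(t)^{s-1}\le\tau^{s-1}+C\sigma.$$

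This is at most $\delta^{s-1}$ for $\sigma=c\,\delta^{s-1}$. We obtain the term $\delta^{2(s-1)\alpha}$ in (b), and Theorem 3 is proved. ∎

**Proof of Corollary 1.** Put $x=T\delta^{2H}$. By Theorem 3(a) and (c), the risk lies between

$$cT^{-\alpha}\Big(1+\frac x{\log(2+x)}\Big)^\alpha\qquad\text{and}\qquad CT^{-\alpha}(1+x)^\alpha .$$

This proves the first claim. If $T=n\delta$, then $T=n^{2H/(2H+1)}x^{1/(2H+1)}$. The function $x^{-1/(2H+1)}\big(1+x/\log(2+x)\big)$ is bounded away from zero on $(0,\infty)$, and the choice $x=1$ attains the stated order. ∎
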